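# Individual Fairness crosses into the Target Domain. And the toll is the dimension of the source.

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph Laplacian regularizer carries predictions from labeled source points to unlabeled target points through its *extrapolation map*. This map has been used to explain why a regularizer built for individual fairness (IF) helps under covariate shift. We ask whether it keeps a fair model fair. Let $D$ be the doubling dimension of the source sample. We show that every similarity graph has edge weights for which extrapolation inflates the Lipschitz constant by $O(1)$ on source–target edges and by $O(D)$ on target–target edges. The weights do not depend on the labels, and the bounds depend on neither sample size. The factor $D$ improves to $\sqrt D$ for Euclidean fair metrics and to $\sqrt{pD}$ in $L_p$, $2\le p\le D$. All three orders are optimal among linear extrapolation rules of comparable accuracy. As a consequence, every Banach-valued Lipschitz map on $n$ points of $L_p$ extends to $L_p$ with loss $O(\sqrt{p\log n})$, improving a bound of $O(p^2\sqrt{\log n})$.

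## 1 Introduction

Graph Laplacian regularizers are used both to propagate labels [4] and to promote individual fairness [3]. Mukherjee *et al.* [1] connected the two uses: if the regression function is fair, the regularizer transfers accuracy from a source domain to a target domain. Their analysis rests on the extrapolation map, which completes given source outputs with the target outputs of smallest penalty.

Individual fairness, however, is a Lipschitz condition on *every* pair of individuals [2], and the penalty controls only a weighted sum. This leaves two questions:

1. If a model is individually fair on the source, is its extrapolation individually fair on the target?
2. If some fairness is lost, what determines how much?

For a concrete example, suppose a lender has audited its scores on existing customers and propagates them to applicants in a new market. Place two customers at $0$ and $1$ on the line, with scores $0$ and $1$, and space $n$ applicants evenly between them. With a constant kernel, every applicant receives $1/2$, so the Lipschitz constant grows from $1$ to $(n+1)/2$. In dimension two and higher, narrow kernels degenerate in a similar way as unlabeled data accumulate [5]. This phenomenon has motivated nonlinear replacements for the Laplacian [7] (see Appendix C for background).

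We show that a suitable kernel removes the problem on every graph and for every fair metric. Our contributions are as follows:

1. For *any* kernel, extrapolation preserves IF on average over the edges. The loss is bounded in terms of the intrinsic dimension of the source alone.
2. On any prescribed graph, *some* kernel preserves IF on every edge, for all fair source models at once. If each target is joined to a nearest source, the same kernel has near-optimal accuracy at every target.
3. In the worst case, no linear rule with comparable accuracy has a loss of smaller order.

## 2 Preserving Individual Fairness by Choosing the Kernel

Let $(\mathcal X,d)$ be the input space with its fair metric, where points at distance zero are identified. A model $f$ with values in a normed space is **$L$-fair** if $\|f(x)-f(x')\|\le L\,d(x,x')$ on its domain.

Let $S$ and $T$ be disjoint, nonempty, finite sets of source and target inputs. A graph on $S\cup T$ lists the pairs that the regularizer may compare. We require only that every target be connected to $S$ by a path. Edges between sources do not affect extrapolation, so we omit them. The edge set $E$ then consists of source–target edges $E_{st}$ and target–target edges $E_{tt}$.

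A **kernel** assigns a weight $K_{ab}>0$ to each edge. Its **extrapolation map** sends $v:S\to\mathbb R$ to

$$y^*(v)=\operatorname*{arg\,min}_{f:\ f|_S=v}\ \sum_{\{a,b\}\in E}K_{ab}\,\big(f(a)-f(b)\big)^2 .$$

When the model class is unrestricted, the regularized estimator of [1] satisfies $\hat f=y^*(\hat f|_S)$.

Consider the random walk whose steps have probabilities proportional to $K$. Let $h_x$ be the law of the first source it visits when started at $x$, so that $h_s=\delta_s$ for $s\in S$. Then [4]

$$y^*(v)(x)=\sum_{s\in S}h_x(s)\,v(s),$$

and this formula also defines $y^*$ for vector-valued $v$.

Let $W$ be the $1$-Wasserstein distance on $(S,d)$. For an edge $e=\{a,b\}$, write $d_e=d(a,b)$ and $W_e=W(h_a,h_b)$. The **stretch** of $e$ is

$$\sigma_e=W_e/d_e .$$

Every $L$-fair $v$ satisfies $\|y^*(v)(a)-y^*(v)(b)\|\le\sigma_eL\,d(a,b)$. By Kantorovich duality, some real-valued $v$ attains equality. The stretch is therefore exactly the worst-case loss of fairness on that pair.

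**Assumption 2.1.** The source has doubling dimension at most $D$, where $D\ge1$. That is, every closed ball of $(S,d)$ is covered by at most $2^D$ closed balls of $(S,d)$ of half its radius.

This always holds with $D=\max\{1,\log_2|S|\}$. It places no restriction on the targets. The next assumption is optional and improves the bounds.

**Assumption 2.2.** The fair metric comes from a norm that satisfies

$$\|x+z\|^2+\|x-z\|^2\le2\|x\|^2+2\kappa^2\|z\|^2\qquad\text{for all }x,z .$$

Euclidean norms have $\kappa=1$. For $p\ge2$, the $L_p$ and Schatten-$p$ norms have $\kappa^2=p-1$ [10].

We set $M=\min\{\kappa^2,D\}$ when Assumption 2.2 holds, and $M=D$ otherwise. Throughout, $C$, $C_0$ and the constants hidden in $\lesssim$ are universal.

### 2.1 Warm Up: An Arbitrary Kernel

We first take the kernel as given.

**Theorem 2.3.** *Under Assumption 2.1, every kernel satisfies*

$$\sum_{e\in E_{st}}K_eW_e^2+\frac1D\sum_{e\in E_{tt}}K_eW_e^2\ \le\ C_0\Big(\sum_{e\in E_{st}}K_ed_e^2+M\sum_{e\in E_{tt}}K_ed_e^2\Big).$$

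In particular, an edge drawn with probability proportional to $K_ed_e^2$ has $\mathbb E\,\sigma_e^2\le C_0MD$. For one fixed real-valued model, an average bound is immediate from energy minimization. Theorem 2.3 is stronger because each edge is tested against its own worst model.

*Proof sketch.* Start the walk at a source and stop it when it returns to $S$. Along this excursion, $h_x$ is a martingale of beliefs about the endpoint, and the $W_e$ are the sizes of its increments. Locating the endpoint to a fixed relative precision reveals $O(D)$ bits. A multiscale entropy argument turns this into a bound on the total squared increments: they are at most $O(D)$ times the squared distance between the two ends. Reversibility then bounds that distance in terms of the squared step lengths, at a cost of $O(M)$. See Appendix A.1. ∎

### 2.2 The Transductive Setting

We now choose the kernel, which turns the average bound into a bound on every edge.

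**Theorem 2.4.** *Under Assumption 2.1, there is a kernel on the given graph such that*

$$\sigma_e\le C\quad(e\in E_{st}),\qquad\qquad\sigma_e\le C\sqrt{MD}\quad(e\in E_{tt}).$$

The kernel depends only on the graph, the metric and the set $S$. On the complete graph, the extrapolation of every $L$-fair source model is $C\sqrt{MD}\,L$-fair on all of $S\cup T$. On a sparse graph, the same holds for the shortest-path metric.

The dimension-free bound on source–target edges also gives a pointwise adaptation guarantee.

**Corollary 2.5.** *Suppose every target is joined to a nearest source. With the kernel of Theorem 2.4, for every $L$-fair regression function $f_0$, every $v$ and every $x\in T$,*

$$\|y^*(v)(x)-f_0(x)\|\le\max_{s\in S}\|v(s)-f_0(s)\|+(C+1)\,L\,d(x,S).$$

Indeed, replacing $v$ by $f_0|_S$ costs at most the first term, because $y^*$ averages. Comparing with the nearest source gives the second term. No rule can guarantee an error below $L\,d(x,S)$, since the two functions $\pm L\,d(\cdot,S)$ agree on $S$.

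**Example: Mahalanobis metrics.** Learned fair metrics often have the form $d(x,x')^2=(x-x')^\top\Sigma(x-x')$ [3]. Here $M=1$ and $D\le\operatorname{rank}(\Sigma)\log_25$. The loss of fairness is thus $O(\sqrt{\operatorname{rank}\Sigma})$, regardless of the sample sizes and of the shift between domains.

**Remark 2.6.** The kernel in Theorem 2.4 comes from a fixed point theorem. The same bounds, up to constants, hold for an average of $O(|E|\log(2|E|))$ explicitly computed extrapolation maps (Appendix A.3).

### 2.3 Extension to the Inductive Setting

Since the bounds do not depend on sample size, they pass to the whole input space.

**Theorem 2.7.** *Let $\mathcal X$ be complete, and let $S\subseteq\mathcal X$ be a nonempty closed set, possibly infinite, that satisfies Assumption 2.1. There are probability measures $(h_x)_{x\in\mathcal X}$ on $S$ such that*

$$W(h_x,\delta_s)\lesssim d(x,s),\qquad W(h_x,h_{x'})\lesssim\sqrt{MD}\ d(x,x')$$

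*for all $x,x'\in\mathcal X$ and $s\in S$. Hence $x\mapsto\int v\,dh_x$ extends any $L$-fair map $v$ from $S$ into a Banach space to an $O(\sqrt{MD}\,L)$-fair map on $\mathcal X$.*

We close this section with a comparison to the Lipschitz extension literature. Lee and Naor [8] construct linear extension operators with loss $O(D)$ for doubling sets, and $O(\sqrt{\log n})$ for $n$ points in Hilbert space. For $n$ points in $L_p$ with $p>2$, the best bound we know of is $O(p^2\sqrt{\log n})$, due to Naor and Ren [9], who also treat doubling subsets. Our results differ in two ways:

1. **The graph is prescribed.** Any averaging rule is an extrapolation map if each target may be joined directly to all the sources it uses. Theorem 2.4 also covers graphs in which most targets touch no source.
2. **The bound improves for smooth norms.** Theorem 2.7 gives $O(\sqrt{pD})$ in $L_p$, and hence $O(\sqrt{p\log n})$ for $n$ points. It gives $O(\kappa\sqrt D)$ for every norm in Assumption 2.2.

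## 3 Lower Bounds via Accuracy

We now show that the dimension factor is the price of accuracy for any linear method. Call a linear map $\mathcal H:\mathbb R^S\to\mathbb R^T$ **$\alpha$-accurate** if

$$|\mathcal H(f_0|_S)(x)-f_0(x)|\le\alpha\,d(x,S)$$

for all $x\in T$ and all $1$-fair $f_0:S\cup T\to\mathbb R$. The coefficients of $\mathcal H$ may be negative, and $\mathcal H$ need not come from a graph.

**Theorem 3.1.** *Let $D\ge2$ be an integer, $2\le p\le D$ and $\alpha\ge1$. There is an instance in $L_p$ with $2^D$ sources, in which every target is joined to its nearest source, with the following property. For every $\alpha$-accurate linear rule $\mathcal H$, there are a $1$-fair $v$ and an edge $\{a,b\}\in E_{tt}$ such that*

$$|\mathcal Hv(a)-\mathcal Hv(b)|\ge\frac{\sqrt{pD}}{32\,\alpha}\ d(a,b).$$

Corollary 2.5 achieves constant $\alpha$. Taking $p=2$, general $p$ and $p=D$ in Theorem 3.1 therefore matches Theorem 2.4 in each of the following cases.

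| Fair metric | Optimal worst-case stretch, for any fixed $\alpha\ge C+1$ |
|---|---|
| Euclidean | $\Theta(\sqrt D)$ |
| $L_p$, $2\le p\le D$ | $\Theta(\sqrt{pD})$ |
| Arbitrary | $\Theta(D)$ |

## 4 Conclusion

With a suitable kernel, the extrapolation map of a Laplacian regularizer transfers individual fairness together with accuracy. The loss is governed by the intrinsic dimension of the source, and its order is optimal among accurate linear rules.

Three limitations remain. First, we have no efficient algorithm for finding the single kernel of Theorem 2.4. Second, Corollary 2.5 passes source errors through without averaging out noise. Third, our optimality claim requires accuracy. Without that requirement, Theorem 3.1 with $\alpha=(pD)^{1/4}$ forces only the square root of our upper bound on the largest stretch, and we do not close this gap.

## A Appendix

### A.1 Proof of Theorem 2.3

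An *excursion* is a path $(x_0,\dots,x_\tau)$ in the graph, with $\tau\ge2$, whose two ends lie in $S$ and whose other vertices lie in $T$. Vertices may repeat. Give it the weight

$$\frac{\prod_{k=1}^{\tau}K_{x_{k-1}x_k}}{\prod_{k=1}^{\tau-1}\deg(x_k)},\qquad\deg(a)=\sum_bK_{ab},$$

and write $\mathsf n[\cdot]$ for the weighted sum over all excursions. Equivalently, choose a first step $(x_0,x_1)$ with weight $K_{x_0x_1}$ and run the walk from $x_1$ until it hits $S$.

The measure $\mathsf n$ is finite and invariant under path reversal. For an oriented edge $(a,b)$ and $B,B'\subseteq S$,

$$\mathsf n\Big[\mathbf 1\{x_0\in B,\ x_\tau\in B'\}\ \#\{k:(x_{k-1},x_k)=(a,b)\}\Big]=h_a(B)\,K_{ab}\,h_b(B').\tag{1}$$

To see this, cut the path at the marked step and reverse its first part. In particular, $\mathsf n[\tau]<\infty$. Define

$$J=\mathsf n\big[d(x_0,x_\tau)^2\big],\qquad\mathcal E_{st}=\sum_{e\in E_{st}}K_ed_e^2,\qquad\mathcal E_{tt}=\sum_{e\in E_{tt}}K_ed_e^2 .$$

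By the definition of $\mathsf n$ and by reversal,

$$\mathsf n[d(x_0,x_1)^2]=\mathsf n[d(x_{\tau-1},x_\tau)^2]=\mathcal E_{st}.\tag{2}$$

We need three lemmas, which are proved in Appendix B. In the first two, $Y$ is a random point of $S$, and $\mu_1,\mu_2,\dots$ are its conditional laws along a filtration. We write $\Delta_k=\mu_k-\mu_{k-1}$ for $k\ge2$.

**Lemma A.1.** *For each $j\in\mathbb Z$, let $\mathcal C_j$ be a family of at most $N$ subsets of $S$, with union $U_j$. Suppose all these sets, over all $j$, are pairwise disjoint. Then*

$$\mathbb E\sum_{k\ge2}\Big(\sum_j2^j\sum_{B\in\mathcal C_j}|\Delta_k(B)|\Big)^2\lesssim\log(2N)\sum_j4^j\,\mathbb P(Y\in U_j).$$

**Lemma A.2.** *For every $o\in S$,*

$$\mathbb E\sum_{k\ge2}W(\mu_k,\mu_{k-1})^2\lesssim D\ \mathbb E\,d(o,Y)^2 .$$

**Lemma A.3.** $J\lesssim\mathcal E_{st}+M\,\mathcal E_{tt}$.

For an edge $e=\{s,a\}\in E_{st}$, we have $W_e=\sum_{s'}h_a(s')\,d(s,s')$. Jensen's inequality gives

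$$\sum_{e\in E_{st}}K_eW_e^2\le J .$$

Now condition on the first step of the excursion. By the Markov property, $\mu_k=h_{x_{k\wedge\tau}}$ is the conditional law of $Y=x_\tau$ given the first $k$ steps. Apply Lemma A.2 with $o=x_0$, sum over first steps, and use (1):

$$\sum_{e\in E_{tt}}K_eW_e^2\le\mathsf n\Big[\sum_{k=2}^\tau W(h_{x_k},h_{x_{k-1}})^2\Big]\lesssim DJ .$$

The left side of Theorem 2.3 is therefore $\lesssim J$, and Lemma A.3 completes the proof. ∎

### A.2 Proof of Theorem 2.4

For a strictly positive probability vector $q$ on $E$, define a kernel and normalized squared stretches by

$$K_e=\frac{q_e}{d_e^2},\quad g_e(q)=\sigma_e^2\quad\text{on }E_{st},\qquad\qquad K_e=\frac{q_e}{Md_e^2},\quad g_e(q)=\frac{\sigma_e^2}{MD}\quad\text{on }E_{tt}.$$

In this notation, Theorem 2.3 reads

$$\sum_eq_e\,g_e(q)\le C_0.\tag{3}$$

Each $g_e$ is continuous. Since $W_e\le\operatorname{diam}S$, all $g_e$ take values in some bounded interval $[0,G]$.

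Put $\theta=\log(2|E|)$ and $Z(q)=\sum_e\exp(\theta g_e(q))$. The map $q\mapsto\big(\exp(\theta g_e(q))/Z(q)\big)_e$ sends the compact convex set of probability vectors with $\min_eq_e\ge\exp(-\theta G)/|E|$ into itself. By Brouwer's theorem it has a fixed point $q$. At this point,

$$\max_eg_e\le\frac{\log Z}{\theta}=\sum_eq_eg_e+\frac1\theta\sum_eq_e\log\frac1{q_e}\le C_0+1 .$$

This proves the theorem with $C=\sqrt{C_0+1}$. ∎

### A.3 Proof of Remark 2.6

Start from weights $\omega_e=1$. In each round, set

$$q_e=\frac{\omega_e}{2\|\omega\|_1}+\frac1{2|E|},\qquad\text{then}\qquad\omega_e\leftarrow\omega_e\Big(1+\frac{g_e(q)}{2C_0|E|}\Big).$$

A round requires solving for $h$ and computing one transport distance per edge. By (3), $g_e(q)\le2C_0|E|$, and $\|\omega\|_1$ grows by a factor of at most $1+1/|E|$.

Run $R=\lceil|E|\log(2|E|)\rceil$ rounds, and let $\bar g_e$ be the average of $g_e$ over them. Since $1+z\ge2^z$ on $[0,1]$,

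$$\frac{R\,\bar g_e\log2}{2C_0|E|}\le\log|E|+\frac R{|E|}\le\frac{2R}{|E|}.$$

Thus $\bar g_e\le6C_0$. By convexity of $W$, the average of the $R$ extrapolation maps satisfies the bounds of Theorem 2.4 with constant $\sqrt{6C_0}$. ∎

### A.4 Proof of Theorem 2.7

The space $S$ is complete and doubling, so its closed balls are compact. For each $x$, fix a nearest source $s_x$. Let $\mathcal K_x$ be the set of probability measures $\mu$ on $S$ with $\int d(s_x,\cdot)\,d\mu\le C\,d(x,s_x)$. By Prokhorov's theorem, $\mathcal K_x$ is weakly compact. Hence $\prod_x\mathcal K_x$ is compact.

Since $W$ is weakly lower semicontinuous, each of the constraints

$$W(h_x,\delta_s)\le C\,d(x,s),\qquad W(h_x,h_{x'})\le2C\sqrt{MD}\ d(x,x')$$

defines a closed subset of this product.

Any finite collection of constraints involves finitely many points. Add their nearest sources, and join all pairs other than pairs of sources. A subset of $S$ has doubling dimension at most $2D$, so Theorem 2.4 supplies measures that satisfy the collection. Set $h_x=\delta_{s_x}$ at all other points. By compactness, some family satisfies all the constraints at once.

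The first constraint gives $h_s=\delta_s$. The extension statement follows by integrating $v$ against couplings of $h_x$ and $h_{x'}$. ∎

### A.5 Proof of Theorem 3.1

Let $\varepsilon_1,\dots,\varepsilon_D$ be independent uniform signs, viewed as elements of $L_p$. Put $\Lambda=\|\sum_i\varepsilon_i\|_p$ and $m=\lfloor p/2\rfloor$. Keeping only the terms in which $m$ indices each appear twice,

$$\mathbb E\Big(\sum_i\varepsilon_i\Big)^{2m}\ge\binom Dm\frac{(2m)!}{2^m}\ge\Big(\frac{2mD}{\mathrm e^2}\Big)^m .$$

Since $p/2\le2m\le p$, this gives $\Lambda\ge\sqrt{pD}/4$.

For $u\in\{\pm1\}^D$, let $z_u=\frac12\sum_iu_i\varepsilon_i$. If $u$ and $w$ differ in $\ell$ coordinates, then

$$\|z_u-z_w\|_p=\|\varepsilon_1+\dots+\varepsilon_\ell\|_p\ge\ell\Lambda/D.\tag{4}$$

The inequality follows by summing the $D$ cyclic shifts of $\varepsilon_1+\dots+\varepsilon_\ell$.

Set $r=\Lambda/(4\alpha)$, and let $(\mathbf e_u)$ be the standard basis of $\ell_p^{2^D}$. In $L_p\oplus_p\ell_p^{2^D}$, which is again an $L_p$ space, take targets $x_u=(z_u,0)$ and sources $s_u=(z_u,r\mathbf e_u)$. Join $x_u$ to $s_u$, which is its nearest source and lies at distance $r$. Also join $x_u$ to $x_w$ whenever $u$ and $w$ differ in one coordinate. These edges have length $1$.

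Let $F_i$ be the image under $\mathcal H$ of the function $s_w\mapsto w_i$. Fix $u$. By (4), the function

$$f_0(x_w)=f_0(s_w)=\frac{\Lambda}{2D}\langle u,w\rangle$$

is $1$-fair. Accuracy at $x_u$ and linearity give

$$\frac\Lambda{2D}\sum_iu_iF_i(x_u)\ge\frac\Lambda2-\alpha r=\frac\Lambda4 .$$

So $u_iF_i(x_u)$ has average at least $1/2$ over all pairs $(u,i)$. Pair each $(u,i)$ with $(u',i)$, where $u'$ is $u$ with its $i$-th sign flipped. Some pair then has $|F_i(x_u)-F_i(x_{u'})|\ge1$.

Distinct sources are at least $r$ apart, so $v(s_w)=rw_i/2$ is $1$-fair. Its image under $\mathcal H$ differs across the edge $\{x_u,x_{u'}\}$ by at least $r/2\ge\sqrt{pD}/(32\alpha)$. ∎

## B Proof of Auxiliary Lemmas

For $j\in\mathbb Z$, fix a maximal subset of $S$ whose pairwise distances exceed $2^j$. Let $\pi_j$ map each source to a nearest point of this subset, so that $d(s,\pi_js)\le2^j$. We call the fibers of $\pi_j$ the *cells of level $j$*, and the values of $\pi_j$ their *centers*.

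For $o\in S$ and an integer $m\ge0$,

$$\text{the ball of radius }2^{j+m}\text{ about }o\text{ meets at most }2^{D(m+2)}\text{ cells of level }j.\tag{5}$$

Indeed, the centers of these cells lie within $2^{j+m+1}$ of $o$. That ball is covered by $2^{D(m+2)}$ balls of radius $2^{j-1}$, and each of them contains at most one center.

### B.1 Proof of Lemma A.1

Write $P_j=\mathbb P(Y\in U_j)$. Only finitely many $U_j$ are nonempty. For those, let $\nu_k^j(B)=\mu_k(B)/\mu_k(U_j)$ for $B\in\mathcal C_j$, taking any probability vector when the denominator vanishes. Then

$$\Delta_k(B)=\mu_k(U_j)\big(\nu_k^j(B)-\nu_{k-1}^j(B)\big)+\Delta_k(U_j)\,\nu_{k-1}^j(B),$$

and therefore

$$\sum_{B\in\mathcal C_j}|\Delta_k(B)|\le\mu_k(U_j)\,\|\nu_k^j-\nu_{k-1}^j\|_1+|\Delta_k(U_j)| .$$

We bound the contributions of the two terms separately.

**Movement within a scale.** Disjointness gives $\sum_j\mu_k(U_j)\le1$. By the Cauchy–Schwarz and Pinsker inequalities,

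$$\Big(\sum_j2^j\mu_k(U_j)\|\nu_k^j-\nu_{k-1}^j\|_1\Big)^2\le2\sum_j4^j\mu_k(U_j)\,\mathrm{KL}(\nu_k^j\,\|\,\nu_{k-1}^j).$$

Let

$$\eta_k^j=-\sum_{B\in\mathcal C_j}\mu_k(B)\log\nu_k^j(B),$$

which lies between $0$ and $\mu_k(U_j)\log N$. Each $\mu_k(B)$ is a nonnegative martingale, and in particular stays at zero once it gets there. Hence

$$\mathbb E\big[\mu_k(U_j)\,\mathrm{KL}(\nu_k^j\,\|\,\nu_{k-1}^j)\big]=\mathbb E\,\eta_{k-1}^j-\mathbb E\,\eta_k^j .$$

The sum over $k$ telescopes to at most $P_j\log N$. This part thus contributes at most $2\log N\sum_j4^jP_j$.

**Movement between scales.** Let $Q_j=\big(\sum_k\Delta_k(U_j)^2\big)^{1/2}$. Burkholder's inequality [16] states that, for $1<r<\infty$, the square function of a martingale $\mathbb E[\xi\mid\mathcal F_k]$ has $L_r$ norm at most $C_r\|\xi\|_r$. Taking $\xi=\mathbf 1\{Y\in U_j\}$ gives $\|Q_j\|_r\le C_rP_j^{1/r}$.

For $i\le j$, Hölder's inequality with exponents $3$ and $3/2$ yields

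$$2^{i+j}\,\mathbb E[Q_iQ_j]\lesssim2^{i+j}P_i^{1/3}P_j^{2/3}=2^{-(j-i)/3}(4^iP_i)^{1/3}(4^jP_j)^{2/3}\le2^{-(j-i)/3}\big(4^iP_i+4^jP_j\big).$$

By Minkowski's inequality and a geometric sum,

$$\mathbb E\sum_k\Big(\sum_j2^j|\Delta_k(U_j)|\Big)^2\le\mathbb E\Big(\sum_j2^jQ_j\Big)^2\lesssim\sum_j4^jP_j .$$

Adding the two parts proves the lemma. ∎

### B.2 Proof of Lemma A.2

Let $U_j=\{s:2^{j-1}<d(o,s)\le2^j\}$. These sets partition $S\setminus\{o\}$, and

$$\sum_j4^j\,\mathbb P(Y\in U_j)\le4\,\mathbb E\,d(o,Y)^2 .$$

For $m\ge0$, let $\mathcal C_j^m$ be the partition of $U_j$ according to the value of the pair $(\pi_{j-m},\pi_{j-m+1})$. By (5), it has at most $2^{2D(m+2)}$ members.

Let $v$ be $1$-Lipschitz with $v(o)=0$. For $s\in U_j$,

$$v(s)=v(\pi_js)+\sum_{m\ge1}\big(v(\pi_{j-m}s)-v(\pi_{j-m+1}s)\big).$$

The sum is finite, because $\pi_i$ is the identity for all sufficiently negative $i$. Count $v(\pi_js)$ as the term $m=0$. Then the $m$-th term is constant on each member of $\mathcal C_j^m$ and has absolute value at most $3\cdot2^{j-m}$. Taking the supremum over $v$,

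$$W(\mu_k,\mu_{k-1})\le3\sum_{m\ge0}2^{-m}\sum_j2^j\sum_{B\in\mathcal C_j^m}|\Delta_k(B)| .$$

Apply Minkowski's inequality to the sum over $m$, and Lemma A.1 for each $m$:

$$\Big(\mathbb E\sum_kW(\mu_k,\mu_{k-1})^2\Big)^{1/2}\lesssim\sum_{m\ge0}2^{-m}\sqrt{D(m+2)\ \mathbb E\,d(o,Y)^2}\lesssim\sqrt{D\ \mathbb E\,d(o,Y)^2}.\qquad∎$$

### B.3 Proof of Lemma A.3

We prove the bound first with $D$ in place of $M$, and then with $\kappa^2$.

**Arbitrary metrics.** Call two cells of level $j$ *matched* if the distance between their centers lies in $(6\cdot2^j,\,18\cdot2^j]$. This relation is symmetric, and the triangle inequality gives two facts:

- Points in matched cells of level $j$ are at a distance in $(4\cdot2^j,\,20\cdot2^j]$.
- If $8\cdot2^j<d(s,s')\le16\cdot2^j$, then the level-$j$ cells of $s$ and $s'$ are matched.

Let $I(s,s')$ be the set of levels at which the cells of $s$ and $s'$ are matched. The two facts imply

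$$\sum_{j\in I(s,s')}2^j\le\frac{d(s,s')}2,\qquad\sum_{j\in I(s,s')}4^j\ge\frac{d(s,s')^2}{256}.\tag{6}$$

Fix an ordered matched pair $(B,B')$ of level $j$, and let $\chi=\mathbf 1\{x_0\in B,\ x_\tau\in B'\}$. The $1$-Lipschitz function $d(\cdot,B)$ increases by at least $4\cdot2^j$ along any excursion with $\chi=1$. Split this increase into the first step, the last step and the target–target steps. Evaluate the last group by (1), combining the two orientations of each edge. This gives

$$\begin{aligned}4\cdot2^j\,\mathsf n[\chi]\le{}&\mathsf n\big[\chi\,\big(d(x_0,x_1)+d(x_{\tau-1},x_\tau)\big)\big]\\&+\sum_{\{a,b\}\in E_{tt}}K_{ab}\,d(a,b)\,\big|h_a(B)h_b(B')-h_b(B)h_a(B')\big| .\end{aligned}\tag{7}$$

Orient each edge arbitrarily and put $\Delta=h_b-h_a$. The absolute value in (7) is at most $h_a(B)|\Delta(B')|+h_a(B')|\Delta(B)|$.

For $s\in S$, let $\mathcal C_j(s)$ be the family of cells matched with the level-$j$ cell of $s$. Define

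$$N_s(\Delta)=\sum_j2^j\sum_{B'\in\mathcal C_j(s)}|\Delta(B')| .$$

Multiply (7) by $2^j$ and sum over all levels and all ordered matched pairs. By (6) and the symmetry of matching,

$$\begin{aligned}\frac J{64}\le{}&\frac12\,\mathsf n\big[d(x_0,x_\tau)\big(d(x_0,x_1)+d(x_{\tau-1},x_\tau)\big)\big]\\&+2\sum_{\{a,b\}\in E_{tt}}K_{ab}\,d(a,b)\sum_sh_a(s)\,N_s(h_b-h_a).\end{aligned}$$

Cauchy–Schwarz, together with (1) and (2), now gives

$$\frac J{64}\le\sqrt{J\,\mathcal E_{st}}+2\sqrt{\mathcal E_{tt}\,\mathcal V},\qquad\text{where}\quad\mathcal V=\mathsf n\Big[\sum_{k=2}^\tau N_{x_0}(h_{x_k}-h_{x_{k-1}})^2\Big].\tag{8}$$

The members of $\mathcal C_j(s)$ lie in the annulus $4\cdot2^j<d(s,\cdot)\le20\cdot2^j$. By (5), there are at most $2^{7D}$ of them. These annuli are disjoint as $j$ runs through one residue class modulo $3$.

Condition on the first step of the excursion, and apply Lemma A.1 with $Y=x_\tau$ to each of the three classes. In each class, $\sum_j4^j\,\mathbb P(Y\in U_j)\le\mathbb E\,d(x_0,Y)^2$. Summing over first steps gives $\mathcal V\lesssim DJ$. Since $J$ is finite, (8) yields

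$$J\lesssim\mathcal E_{st}+D\,\mathcal E_{tt}.$$

**Smooth norms.** Suppose Assumption 2.2 holds. Let $\xi$ be a finitely supported random vector and $\xi'$ an independent copy. Jensen's inequality and the symmetry of $\xi-\xi'$ give, for every $z$,

$$\mathbb E\|z+\xi-\mathbb E\xi\|^2\le\mathbb E\|z+\xi-\xi'\|^2\le\|z\|^2+4\kappa^2\,\mathbb E\|\xi\|^2.\tag{9}$$

Let $\xi_k=x_k-x_{k-1}$ if the $k$-th step joins two targets, and $\xi_k=0$ otherwise. For $a\in T$, let $\beta(a)$ be the conditional mean of $\xi_k$ given $x_{k-1}=a$. Define

$$Z=\sum_{k=2}^\tau\big(\xi_k-\beta(x_{k-1})\big)=x_{\tau-1}-x_1-\sum_{k=1}^{\tau-1}\beta(x_k).$$

Given the first step, $Z$ is the terminal value of a stopped martingale. Iterating (9), and then using Fatou's lemma and (1), we obtain

$$\mathsf n[\|Z\|^2]\le8\kappa^2\mathcal E_{tt}.$$

Reversing the excursion changes the sign of $x_{\tau-1}-x_1$ and preserves $\sum_k\beta(x_k)$. If $\bar Z$ is the value of $Z$ on the reversed path, then $x_{\tau-1}-x_1=(Z-\bar Z)/2$. Since $\mathsf n$ is invariant under reversal,

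$$\mathsf n[\|x_{\tau-1}-x_1\|^2]\le8\kappa^2\mathcal E_{tt}.$$

Adding the first and last steps by (2) gives $J\le6\,\mathcal E_{st}+24\kappa^2\mathcal E_{tt}$. ∎

## C Background on Laplacian Learning and Lipschitz Extension

**Laplacian learning.** Petersen *et al.* [3] relate the Laplacian penalty to an averaged, local form of IF in a large-sample limit. The closest work to Theorem 2.4 is that of Calder and Slepčev [6]. They reweight the Laplacian by a power of the distance to the labeled set, and obtain a well-posed, Hölder continuous limit for a fixed finite labeled set in a Euclidean domain. Their weights are explicit. Our bounds are non-asymptotic and uniform over graphs, metrics and label configurations. Lipschitz learning [7] preserves the Lipschitz constant of real-valued labels exactly, but it is nonlinear, so Theorem 3.1 does not apply to it.

**Lipschitz extension.** For $n$ points in an arbitrary metric space, Lee and Naor [8] also obtain the loss $O(\log n/\log\log n)$. This is smaller than our bound when $D$ is of order $\log n$. By Theorem 3.1, such an improvement cannot keep $\alpha$ bounded. The example in that theorem adapts the constructions of [11, 12], which attach separated points to a net or a cube.

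**Techniques.** The two-step structure of our proof, with one inequality for the inputs and one for the outputs, follows Ball's theory of Markov type and cotype [13]. The reversal argument for smooth norms is an excursion version of an argument of Naor *et al.* [14]. Neyman [15] uses entropy to bound the variation of a martingale of probabilities. Lemma A.2 is a Wasserstein counterpart that does not depend on the number of scales.

Average bounds for electrical flows, polylogarithmic in the number of vertices, appear in [17]. They have been converted into worst-case routing guarantees by multiplicative weights [18], and a single electrical routing has been obtained through Brouwer's theorem [19]. Appendices A.2 and A.3 use these two devices. The new ingredient is Theorem 2.3, whose constant depends on the dimension of the source and not on the size of the graph.
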